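# On the Gain in Rate of Convergence of Recursive over Fixed-Window Kernel Estimates of Probability Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive kernel estimate of the $r$-th derivative of a density, with deterministic windows, is compared in mean integrated square error with the best fixed-window estimate having the same kernel. The observations are strictly stationary, the density has $r+2$ square integrable derivatives, and the kernel is a symmetric density with finite variance. Polynomial rates no faster than the rate for independent data are considered. For kernels smooth near the origin, a necessary and sufficient condition for some recursive estimate to attain such a rate is obtained without any mixing assumption. With the normal kernel, recursion never improves the rate. With the uniform, Epanechnikov and similar kernels it can gain a power of $n$, and the largest possible gain is determined. For example, if a recursive Epanechnikov estimate of the density has error $O(n^{-4/5})$, then the best fixed window gives $O(n^{-2/3})$, and the exponent $2/3$ cannot be increased.

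AMS Subject Classification: Primary 62G07, 62G20; Secondary 60G10

Key-words: Density estimation, Recursive estimation, Stationary sequence, Dependence index, Choice of kernel

## 1. Introduction

Let $\{X_j\}$ be a strictly stationary sequence of random variables with marginal density $f$. For a kernel $K$ put $K_h(x)=h^{-1}K(x/h)$, and let $K_h^{(r)}$ be the $r$-th derivative of $K_h$. One may estimate $f^{(r)}$ with a single window $h$,

$$\hat f^{(r)}_{n,h}(x)=\frac1n\sum_{j=1}^nK_h^{(r)}(x-X_j),\tag{1.1}$$

or recursively, following Wolverton and Wagner [17] and Yamato [19], with a window $a_j$ for each observation,

$$f_n^{(r)}(x)=\frac1n\sum_{j=1}^nK^{(r)}_{a_j}(x-X_j).\tag{1.2}$$

For independent data, recursive estimates have been studied by Wegman and Davies [16], Hall and Patil [8] and Comte and Marie [5]. Masry [11] and Abdul-Al [1] found the asymptotic variance of (1.2) under mixing conditions. In these settings the two kinds of estimate differ only in their constants. Huang, Chen and Wu [9] proved limit theorems for recursive estimates under short and long range dependence. The error of (1.1) under long range dependence was studied by Hall and Hart [6] and by Hall, Lahiri and Truong [7]. For the linear processes of [6], the leading term added by dependence involves neither the kernel nor the window. Cline [4] showed that kernels whose Fourier transform changes sign are inadmissible for independent data, but there the defect does not affect the rate.

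Abdul-Al [1] motivates (1.2) by the expectation that unequal windows should help when the data are dependent. Under his hypotheses the dependence disappears from the limit, so the expectation is left untested. We ask whether it is right at the level of rates: *can (1.2), with deterministic windows, converge faster than (1.1) with the same kernel and the best window, and if so, by how much?* We know of no earlier treatment of this question.

We answer it for the mean integrated square error, under the assumptions of Section 2 and for rates $n^{-\gamma}$ with $0<\gamma\le4/(2r+5)$. Theorem 3.1 characterizes the rates attainable by (1.2), for every stationary sequence and every kernel smooth near the origin. These rates are the same for all such kernels. The rates of (1.1), however, depend on the kernel. A fixed window loses nothing with the normal kernel, and at most a power of $\log n$ with the triangular kernel (Theorem 3.2). For a class containing the uniform, Epanechnikov and biweight kernels, Theorems 3.3 and 3.4 give the exact exponent of the worst loss. When $f$ has bounded support, they also give it as a function of the growth of the dependence index. Theorem 3.5 shows that the customary windows $a_j=j^{-\alpha}$ can be either better or worse than the best fixed window by a power of $n$.

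## 2. Preliminaries and Notations

Throughout, $r\ge0$ is an integer and $f$ belongs to the $L_2$ Sobolev space $H^{r+2}$. The kernel $K\in H^r$ is a symmetric probability density with finite variance. Windows are positive and nonrandom, but need not be monotone. We write $\tilde g(t)=\int e^{itx}g(x)\,dx$, $k=\tilde K$ and $\varphi=\tilde f$. The letters $c,C$ denote positive constants, and $\asymp$ means that the ratio lies between two such constants. Note that

$$1-k(u)\asymp\min(1,u^2).\tag{2.1}$$

We realize $\{X_j\}$ as the coordinates of $\Omega=\mathbb R^{\mathbb Z}$. Let $\|\cdot\|$ be the norm of the Hilbert space $L_2(\Omega\times\mathbb R,P\otimes dx)$. For a symmetric density $J\in H^r$, Parseval's identity gives, as in Watson and Leadbetter [15],

$$Q_n(J):=\Big\|\frac1n\sum_{j=1}^nJ^{(r)}(x-X_j)-f^{(r)}(x)\Big\|^2=\frac1{2\pi}\int t^{2r}\big\{(1-\tilde J)^2|\varphi|^2+\tilde J^2V_n\big\}\,dt,\tag{2.2}$$

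where $V_n(t)=E\big|n^{-1}\sum_{j\le n}e^{itX_j}-\varphi(t)\big|^2\le1$. The two errors to be compared are

$$R_n=\|f_n^{(r)}-f^{(r)}\|^2\qquad\text{and}\qquad M_n=\inf_{h>0}Q_n(K_h).$$

We also put

$$W_n(T)=\int_{-T}^Tt^{2r}V_n(t)\,dt,\qquad U_n(T)=\int_{-T}^TV_n(t)\,dt.$$

Let $L_n=n^{-1}\sum_{j\le n}K_{a_j}$ and $\sigma_n^2=n^{-1}\sum_{j\le n}\min(1,a_j^2)$. The integrated squared bias $B_n$ of (1.2) equals the first term of (2.2) with $J=L_n$. By (2.1), used on $|t|\le1$ for the lower bound,

$$c\,\sigma_n^4\le B_n\le C\Big(\frac1n\sum_{j\le n}a_j^2\Big)^2,\qquad1-\tilde L_n(t)\le C\sigma_n^2\max(1,t^2).\tag{2.3}$$

When $(X_1,X_j)$ has a density $f_{1j}$ for each $j\ge2$, the dependence index of Castellana and Leadbetter [3] is

$$\beta_n=\sup_{x,y}\sum_{j=2}^n|f_{1j}(x,y)-f(x)f(y)|.$$

The following conditions are imposed only where stated.

**Condition 1:** $K$ is infinitely differentiable in a neighborhood of $0$.

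**Condition 2:** For some $p>r+\frac12$,

$$\omega(u):=\int_1^2k(us)^2\,ds\asymp(1+u)^{-2p},\qquad u\ge0.$$

**Condition 3($\theta$):** For $0<\theta\le1$, $f$ has bounded support and $\beta_n=O(n^{1-\theta})$. For $\theta=0$, nothing is assumed.

The main examples are the kernels

$$K(x)=\text{const}\cdot(1-x^2)^{p-1}\,\mathbf 1(|x|\le1),\qquad p=r+1,r+2,\dots\tag{2.4}$$

The values $p=1,2,3,4$ give the uniform, Epanechnikov, biweight and triweight kernels. Integration by parts yields, as $u\to\infty$ and with $c_p>0$,

$$k(u)=c_pu^{-p}\cos(u-\tfrac{p\pi}2)+O(u^{-p-1}),\qquad k'(u)=-c_pu^{-p}\sin(u-\tfrac{p\pi}2)+O(u^{-p-1}).\tag{2.5}$$

Hence these kernels satisfy Conditions 1 and 2.

For independent data $M_n\asymp n^{-4/(2r+5)}$. For the rest of the paper we fix

$$0<\gamma\le\frac4{2r+5},\qquad b=\frac4\gamma-r-2\ \ (\ge3),\qquad T_n=n^{\gamma/4}.$$

Then

$$n^{-2}T_n^{2b+2r}=T_n^{-4}=n^{-\gamma},\qquad T_n^{2r+1}/n\le n^{-\gamma}.\tag{2.6}$$

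The first lemma replaces the varying windows by the single kernel $L_n$. Its proof resembles the Cesàro averaging used in martingale approximation (see Wu and Woodroofe [18]).

**Lemma 2.1.** For all windows and all $n$,

$$Q_n(L_n)^{1/2}\le R_n^{1/2}+\frac2{n^2}\sum_{m<n}mR_m^{1/2}.$$

*Proof.* Let $S$ be the unitary operator induced by the shift $X_j\mapsto X_{j+1}$. Put

$$g_j=K^{(r)}_{a_j}(x-X_0)-f^{(r)}(x),\qquad u_m=\sum_{j=1}^mS^{j-m}g_j,\qquad u_0=0.$$

Then $\|u_m\|=mR_m^{1/2}$ and $g_m=u_m-S^{-1}u_{m-1}$. Therefore

$$\sum_{m\le n}g_m=u_n+(I-S^{-1})\sum_{m<n}u_m.$$

Apply $n^{-2}\sum_{j=1}^nS^j$ to both sides. The left side then has norm $Q_n(L_n)^{1/2}$. On the right, $\sum_{j=1}^nS^j$ has norm at most $n$, and $\sum_{j=1}^nS^j(I-S^{-1})=S^n-I$ has norm at most $2$. ∎

**Lemma 2.2.** If $W_n(c_0T_n)=O(n^{-\gamma})$ for some $c_0\in(0,1]$, then

$$W_n(T)\le Cn^{-2}T^{2b+2r}\qquad\text{for all }n\ge1,\ T\ge T_n.\tag{2.7}$$

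*Proof.* Take $N=\lceil(T/c_0)^{4/\gamma}\rceil$, so that $N\ge n$ and $c_0T_N\ge T$. Write a sum over $N<j\le N+n$ as a difference of two partial sums. Stationarity and the triangle inequality give

$$nW_n(T)^{1/2}\le NW_N(T)^{1/2}+(N+n)W_{N+n}(T)^{1/2}\le CN^{1-\gamma/2}\le CT^{b+r}.\qquad∎$$

**Lemma 2.3.**

(a) $U_n(T)\le C\,(T/T')\{1+U_n(T')\}$ for $T\ge T'>0$.

(b) If $f$ has bounded support and $\beta_n<\infty$, then $U_n(T)\le C(T+\beta_n)/n$ for $T\ge1$.

*Proof.* (a) This is Wiener's positivity argument (see [12, Chapter 7]). Let $\varphi_n(t)=n^{-1}\sum_{j\le n}e^{itX_j}$ and $\Delta(t)=(1-|t|/T')_+$. Since $\tilde\Delta\ge0$, for every $t_0$ we have

$$\int\Delta(t-t_0)|\varphi_n(t)|^2dt=\frac1{n^2}\sum_{j,l}e^{it_0(X_j-X_l)}\tilde\Delta(X_j-X_l)\le\int\Delta(t)|\varphi_n(t)|^2dt.$$

So the integral of $|\varphi_n|^2$ over any interval of length $T'$ is at most twice its integral over $[-T',T']$. It remains to use $E|\varphi_n|^2=V_n+|\varphi|^2$ and $\varphi\in L_2$.

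(b) Let $J$ be the uniform density on $[-1/T,1/T]$. Since $\tilde J\ge\frac12$ on $[-T,T]$,

$$U_n(T)\le8\pi\int\operatorname{var}\Big\{\frac1n\sum_{j\le n}J(x-X_j)\Big\}dx.$$

The diagonal terms of the variance integrate to at most $T/(2n)$. The covariance terms total at most $2\beta_n/n$ at each $x$, and they vanish outside a fixed bounded set. ∎

## 3. Main Results

We begin with the rates that the recursive estimate can attain.

**Theorem 3.1.**

(a) If $R_n=O(n^{-\gamma})$ for some windows, or if $M_n=O(n^{-\gamma})$, then

$$W_n(n^{\gamma/4})=O(n^{-\gamma}).\tag{3.1}$$

(b) Suppose that Condition 1 and (3.1) hold. Then $R_n=O(n^{-\gamma})$ for some windows $a_j\asymp j^{-\gamma/4}$. Moreover, for any $\lambda_n\uparrow\infty$ there are windows $a_j\sim j^{-\gamma/4}$ with $R_n=O(\lambda_nn^{-\gamma})$.

*Proof.* (a) In the first case Lemma 2.1 gives $Q_n(L_n)=O(n^{-\gamma})$. In the second case the same holds if, for each $n$, we take $a_1=\dots=a_n$ equal to a nearly optimal window. By (2.3), $\sigma_n=O(1/T_n)$. Hence $\tilde L_n\ge\frac12$ on $|t|\le c_0T_n$, for some $c_0\in(0,1]$ and all large $n$. Now (2.2) gives $W_n(c_0T_n)\le8\pi Q_n(L_n)$, and Lemma 2.2 gives (3.1).

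(b) We first show that a smooth mixture of rescaled copies of $K$ is a smooth kernel. Fix an infinitely differentiable probability density $w$ supported in $(0,1)$. For every $A>0$, uniformly in $0<\delta\le1$,

$$\Big|\int k\big((1+\delta s)u\big)w(s)\,ds\Big|\le C_A(1+\delta|u|)^{-A}.\tag{3.2}$$

To see this, use Condition 1 to write $K=F_1+F_2$, where $F_1\in C_c^\infty$ and $F_2$ is integrable and vanishes near $0$. The transform of $F_1$ decreases rapidly. The contribution of $F_2$ is $\int F_2(x)e^{iux}\tilde w(\delta ux)\,dx$, and $\tilde w$ decreases rapidly. This proves (3.2).

Let $1=D_0\le D_1\le\cdots$ be powers of two with $D_\nu\le2^\nu$. Cut the integers of $[2^\nu,2^{\nu+1})$ into $D_\nu$ consecutive blocks of equal length. For $j$ in a block with last element $N$, put

$$a_j(s)=\frac{1+s/D_\nu}{T_N},\qquad J_j=\int K_{a_j(s)}\,w(s)\,ds.$$

The kernel $J_j$ is constant on the block. An initial segment of the block has length $m\le N$. By (2.1), (2.2), (2.7) and (3.2) with $A>b+r$,

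$$m^2Q_m(J_j)\le Cm^2T_N^{-4}+Cm^2\sum_{l\ge0}2^{-2Al}W_m(2^lD_\nu T_N)\le CD_\nu^{2b+2r}N^{2-\gamma}.$$

By stationarity and the triangle inequality over the blocks, for $2^\nu\le n<2^{\nu+1}$,

$$\Big\|\sum_{j\le n}\{J_j^{(r)}(x-X_j)-f^{(r)}(x)\}\Big\|\le CD_\nu^{b+r+1}n^{1-\gamma/2}.\tag{3.3}$$

We now replace each mixture by a single window, using a greedy choice of the Maurey–Jones type [10]. Put

$$\xi_j(s)=K^{(r)}_{a_j(s)}(x-X_j)-J_j^{(r)}(x-X_j).$$

Then $\int\xi_j(s)w(s)\,ds=0$ and $\|\xi_j(s)\|^2\le CT_j^{2r+1}$. We can therefore choose $s_1,s_2,\dots$ in $(0,1)$ successively so that the inner product of $\xi_j(s_j)$ with $\sum_{l<j}\xi_l(s_l)$ is nonpositive. By (2.6), for every $n$,

$$\Big\|\sum_{j\le n}\xi_j(s_j)\Big\|^2\le CnT_n^{2r+1}\le Cn^{2-\gamma}.\tag{3.4}$$

Take $a_j=a_j(s_j)$. From (3.3) and (3.4), $R_n\le CD_\nu^{2b+2r+2}n^{-\gamma}$. The choice $D_\nu\equiv1$ gives the first assertion. Letting $D_\nu\to\infty$ slowly enough gives the second. ∎

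**Remark 1.** The numbers $s_j$ above depend on the law of the data, as does the best fixed window. If they are instead drawn independently from $w$, independently of the data, then (3.4) holds in expectation by orthogonality. Only $\gamma$ need then be known. The windows in the second assertion of (b) are regularly varying, as required in [1].

Next we consider kernels for which recursion cannot gain a power of $n$.

**Theorem 3.2.**

(a) If $k$ is nonincreasing on $[0,\infty)$, as for the normal and logistic kernels, then for all windows and all $n$,

$$M_n^{1/2}\le2R_n^{1/2}+\frac4{n^2}\sum_{m<n}mR_m^{1/2}.\tag{3.5}$$

In particular, $R_n=O(n^{-\gamma})$ implies $M_n=O(n^{-\gamma})$.

(b) If $K(x)=(1-|x|)_+$ and $r\le1$, then $R_n=O(n^{-\gamma})$ implies $M_n=O(n^{-\gamma}\log^6n)$.

*Proof.* (a) Here $0\le k\le1$. Let $h$ be a median of $a_1,\dots,a_n$. The windows not exceeding $h$ give $\tilde L_n(t)\ge\frac12k(ht)$. The windows not less than $h$ give $1-\tilde L_n(t)\ge\frac12\{1-k(ht)\}$. By (2.2), $Q_n(K_h)\le4Q_n(L_n)$, and Lemma 2.1 applies.

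(b) Let $n$ be large, and put

$$d_j(t)=|t|\,k(a_jt)^{1/2}=\frac{2|\sin(a_jt/2)|}{a_j},\qquad d(t)=\Big\{\frac1n\sum_{j\le n}d_j(t)^2\Big\}^{1/2}=|t|\,\tilde L_n(t)^{1/2}.$$

These functions are even, subadditive and Lipschitz with constant $1$. We use the standard device of maximal dissociated sets (see [14, Chapter 4]).

Let $\delta$ run over the $O(\log n)$ numbers $2^\nu/n\le2n^9$, $\nu\ge0$. Let $G_\delta$ be the set of multiples $t$ of $1/n$ with $|t|\le n^9$ and $d(t)\le\delta$. Choose a maximal subset $Y_\delta\subset G_\delta$ whose subset sums are all distinct. Counting these sums gives $2^{|Y_\delta|}\le2|Y_\delta|n^{10}+1$, so $|Y_\delta|\le C\log n$.

By maximality, each point of $G_\delta$ is a combination of points of $Y_\delta$ with coefficients $0,\pm1$. Hence

$$d_j\le\delta Z_j(\delta)\ \text{ on }G_\delta,\qquad\text{where }Z_j(\delta)=\delta^{-1}\sum_{s\in Y_\delta}d_j(s).$$

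Minkowski's inequality gives $n^{-1}\sum_jZ_j(\delta)^2\le|Y_\delta|^2$. Thus $n^{-1}\sum_j\sum_\delta Z_j(\delta)^2\le C\log^3n$.

Also $\sigma_n=O(1/T_n)$, as in Theorem 3.1(a). By Markov's inequality, some $j\le n$ satisfies both $a_j\le C/T_n$ and $\max_\delta Z_j(\delta)^2\le C\log^3n$. For this $j$, rounding $t$ to a multiple of $1/n$ and taking the smallest admissible $\delta$ gives

$$d_j(t)^2\le C(\log n)^3\{d(t)^2+n^{-2}\},\qquad|t|\le n^9.$$

Consequently

$$k(a_jt)^2\le C(\log n)^6\{\tilde L_n(t)^2+n^{-4}t^{-4}\},\qquad1\le|t|\le n^9.$$

On $|t|\le1$ we have $\tilde L_n\ge\frac12$. For $|t|>n^9$, note that $K^{(r)}_{a_j}(x-X_j)=jf_j^{(r)}-(j-1)f_{j-1}^{(r)}$ has norm $O(n)$, which forces $a_j\ge cn^{-2}$. This range therefore contributes at most $Ca_j^{-4}n^{-9}=O(1/n)$ to the variance term of (2.2). Altogether,

$$Q_n(K_{a_j})\le Cn^{-\gamma}+C(\log n)^6Q_n(L_n),$$

and Lemma 2.1 finishes the proof. ∎

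We turn to kernels satisfying Condition 2. For $0\le\theta\le1$ define

$$q=p-r,\qquad\theta_0=\frac{(r+2)\gamma}2<1,\qquad\kappa=\frac{2-\theta}{2b}\le\frac13,\qquad\Gamma=\frac2{p+2}\Big\{\theta+(2-\theta)\frac qb\Big\}.$$

Direct calculation shows that

$$q<b\iff\gamma<\frac4{p+2},\qquad\theta<\theta_0\iff\kappa>\frac\gamma4,\qquad\gamma-\Gamma=\frac{4(b-q)}{p+2}\Big(\kappa-\frac\gamma4\Big).$$

For $q\le b$ and $\theta<\theta_0$, put

$$\rho_n=\begin{cases}n^{-\Gamma}&\text{if }q<b,\\ n^{-\gamma}(\log n)^{2/(p+2)}&\text{if }q=b.\end{cases}$$

In both cases $n^\gamma\rho_n\to\infty$. We write $\Lambda_n=\rho_n^{(p+2)/2}$. This equals $n^{-2+2(b-q)\kappa}$ if $q<b$, and $n^{-2}\log n$ if $q=b$.

**Theorem 3.3.** Suppose that Conditions 2 and 3($\theta$) hold, and that $R_n=O(n^{-\gamma})$ for some windows.

(a) If $q>b$ or $\theta\ge\theta_0$, then $M_n=O(n^{-\gamma})$.

(b) If $q\le b$ and $\theta<\theta_0$, then $M_n=O(\rho_n)$.

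*Proof.* By Theorem 3.1(a) and Lemma 2.2, (2.7) holds. In the sums below, $T$ runs over $2T_n,4T_n,\dots$ For $H\ge1/T_n$, average (2.2) with $J=K_h$ over $h\in[H,2H]$. Condition 2 gives

$$M_n\le C\Big\{H^4+n^{-\gamma}+H^{-2p}\sum_TT^{-2p}W_n(T)\Big\}.\tag{3.6}$$

(a) Take $H=1/T_n$. If $q>b$, the sum is $O(T_n^{-2p}n^{-\gamma})$ by (2.6) and (2.7). If $\theta\ge\theta_0$, Lemma 2.3(b) gives $W_n(T)\le CT^{2r}(T/n+n^{-\theta})$. Since $2q>1$, the sum is then at most

$$CT_n^{-2p}\big(T_n^{2r+1}/n+T_n^{2r}n^{-\theta}\big)\le CT_n^{-2p}n^{-\gamma}.$$

(b) Let $T_*=n^\kappa\ge T_n$. By (2.7), the terms with $T\le T_*$ sum to $O(\Lambda_n)$. We claim that

$$U_n(T)\le C\big(n^{-\theta}T/T_*+T/n\big),\qquad T\ge T_*.$$

For $\theta>0$ this follows from Lemma 2.3(b). For $\theta=0$ we have $T_*=n^{1/b}$, and (2.7) gives

$$U_n(T_*)\le2+W_n(T_n)+C\sum_{T\le2T_*}T^{-2r}W_n(T)\le C+Cn^{-2}T_*^{2b}=O(1).$$

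The claim then follows from Lemma 2.3(a).

Since $W_n(T)\le T^{2r}U_n(T)$, the terms with $T>T_*$ sum to at most

$$C\big(n^{-\theta}T_*^{-2q}+T_n^{1-2q}/n\big)\le C\big(\Lambda_n+T_n^{-2p}n^{-\gamma}\big).$$

So (3.6) becomes $M_n\le C(H^4+n^{-\gamma}+H^{-2p}\Lambda_n)$. Take $H=\rho_n^{1/4}$. ∎

The bound in (b) is attained.

**Theorem 3.4.** Suppose that Conditions 1 and 2 hold, $q\le b$ and $0<\theta<\theta_0$. Let $f\in H^{r+2}$ be any density with bounded support. Then there is a strictly stationary, strong mixing sequence with marginal density $f$ and $\beta_n=O(n^{1-\theta})$ for which

$$R_n=O(n^{-\gamma})\ \text{ for suitable windows},\qquad\text{while}\qquad M_n\asymp\rho_n.$$

*Proof.* *Construction.* Choose a nonzero $\chi\in C_c^\infty$ with $\chi\ge0$ and $\chi+|\chi'|\le f$. This is possible because $f$ is continuous. Divide $\mathbb Z$ into cycles by a stationary renewal process in which a cycle has $2m+1$ points with probability proportional to $m^{-2-\theta}$, $m\ge1$. Each interval $[l-m,l+m]$ is then a cycle with probability $P_m=\text{const}\cdot m^{-2-\theta}$.

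For each cycle $[l-m,l+m]$, independently draw $\tau$ uniformly from $[m^\kappa,2m^\kappa]$ and $\Phi$ uniformly from $[0,2\pi]$. Set

$$g(x)=\frac1\tau\frac d{dx}\{\chi(x)\sin(\tau x+\Phi)\}.$$

Then $|g|\le f$ and $\int g=0$, and $g$ has mean zero over $\Phi$. Given all these variables, let the $X_j$ be independent, with $X_j$ having density $f+\operatorname{sgn}(l-j)\,g$ when $j$ lies in this cycle. The sequence is stationary with marginal density $f$. The perturbations cancel over each complete cycle.

*Dependence.* Given the partition, perturbations of different cycles are independent and centered. Since $f$ is bounded,

$$|f_{1j}(x,y)-f(x)f(y)|\le C\,P(1\text{ and }j\text{ lie in one cycle})\le Cj^{-\theta}.$$

Thus $\beta_n=O(n^{1-\theta})$.

The labels $\zeta_j=(m,j-l)$ form a stationary irreducible Markov chain on a countable set. It is aperiodic, because cycles of lengths 3 and 5 both occur. Such a chain is strong mixing in the sense of Rosenblatt [13] (see [2, Section 3]).

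Let $A\in\sigma(X_j:j\le0)$ and $B\in\sigma(X_j:j\ge n)$. Then $P(A\mid\zeta)$ depends only on $(\zeta_j)_{j\le0}$, and $P(B\mid\zeta)$ only on $(\zeta_j)_{j\ge n}$. Their product equals $P(AB\mid\zeta)$ unless $0$ and $n$ share a cycle, an event of probability $O(n^{-\theta})$. Hence $\{X_j\}$ is strong mixing.

*Variance.* Let $\psi_m(t)$ be the mean of $|\tilde g(t)|^2$ for a cycle with $2m+1$ points:

$$\psi_m(t)=m^{-\kappa}\int_{m^\kappa}^{2m^\kappa}\frac{t^2}{4\tau^2}\big\{|\tilde\chi(t+\tau)|^2+|\tilde\chi(t-\tau)|^2\big\}\,d\tau.$$

Put $I_m=[m^\kappa,2m^\kappa]$ and $E_m=\{t:m^\kappa/2\le|t|\le3m^\kappa\}$. Since $\tilde\chi$ decreases rapidly and $\tilde\chi(0)>0$,

$$\int\psi_m\le C,\qquad\int_{\mathbb R\setminus E_m}t^{2r}\psi_m\le Cm^{-3},\qquad\psi_m\ge cm^{-\kappa}\ \text{ on }I_m.\tag{3.7}$$

For real numbers $z_j$, only finitely many of them nonzero, put

$$A_{l,m}=\sum_{|j-l|\le m}\operatorname{sgn}(l-j)\,z_j.$$

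Condition on the cycles and their perturbations, and use the orthogonality of different cycles. This gives

$$0\le\operatorname{var}\Big(\sum_jz_je^{itX_j}\Big)-\sum_{m\ge1}P_m\psi_m(t)\sum_{l\in\mathbb Z}A_{l,m}^2\le\sum_jz_j^2.\tag{3.8}$$

Take $z_j=\mathbf 1(1\le j\le n)$. Only intervals containing $1$ or $n$ contribute, so $\sum_lA_{l,m}^2\le6m^3$. If $m\le n$, the centers $l=1-m,\dots,0$ alone contribute at least $m^3/3$. Therefore

$$\frac c{n^2}\sum_{m\le n}m^{1-\theta}\psi_m(t)\le V_n(t)\le\frac1n+\frac C{n^2}\sum_{m\ge1}m^{1-\theta}\psi_m(t).\tag{3.9}$$

*The recursive estimate.* By (3.7), (3.9) and $(2-\theta)/\kappa=2b$, for $T\ge1$ we have

$$W_n(T)\le\frac{CT^{2r+1}}n+\frac C{n^2}\Big(1+T^{2r}\sum_{m^\kappa\le2T}m^{1-\theta}\Big)\le\frac{CT^{2r+1}}n+\frac{CT^{2b+2r}}{n^2}.$$

So (3.1) holds by (2.6), and Theorem 3.1(b) provides the windows.

*The fixed window.* The upper bound for $M_n$ is Theorem 3.3(b). For the lower bound let $H=\rho_n^{1/4}$, which lies in $[1/T_n,1]$ for large $n$. If $h\ge H$, the bias term of $Q_n(K_h)$ is at least $c\rho_n$ by (2.3). If $h\le H$, then (3.7), (3.9) and Condition 2 give

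$$Q_n(K_h)\ge\frac c{n^2}\sum_{m\le n}m^{1-\theta+2r\kappa}\,\omega(hm^\kappa)\ge\frac{cH^{-2p}}{n^2}\sum_{T_n^{1/\kappa}\le m\le n}m^{2(b-q)\kappa-1}.$$

Since $\gamma/(4\kappa)<1$, the right side is at least $cH^{-2p}\Lambda_n=c\rho_n$. ∎

**Remark 2.** Letting $\theta\downarrow0$ in Theorem 3.4 shows that the exponent in Theorem 3.3(b) is also best possible for $\theta=0$. Thus, under Conditions 1 and 2 and for $\gamma<4/(p+2)$, the largest exponent guaranteed for $M_n$ over all stationary sequences with $R_n=O(n^{-\gamma})$ is

$$\frac{4(p-r)\gamma}{(p+2)\{4-(r+2)\gamma\}}.$$

**Remark 3.** Take $\gamma=4/(2r+5)$, so that the recursive estimate attains the rate for independent data. For $\theta<\theta_0$, the values of $\rho_n$ are as follows.

| Kernel | $r=0$, $R_n=O(n^{-4/5})$ | $r=1$, $R_n=O(n^{-4/7})$ |
|---|---|---|
| uniform | $n^{-4(1+\theta)/9}$ | not applicable |
| Epanechnikov | $n^{-(4+\theta)/6}$ | $n^{-(2+3\theta)/8}$ |
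| biweight | $n^{-4/5}(\log n)^{2/5}$ | $n^{-(2+\theta)/5}$ |
| triweight | no loss | $n^{-(6+\theta)/12}$ |

Here $1-\theta_0=1/(2r+5)$. For the classical window $a_n=n^{-1/(2r+5)}$, the threshold $\theta=\theta_0$ is therefore $\beta_n=O(1/a_n)$. On the scale of powers of $n$, the gain begins exactly where the hypothesis $\beta_n=o(1/a_n)$ of [1] ends.

The windows constructed in Theorem 3.1 need not be monotone. We finally examine the usual decreasing ones.

**Theorem 3.5.** Let $K$ be one of the kernels (2.4), with $q<b$ and $0<\theta<\theta_0$. Let $\{X_j\}$ be the sequence constructed in Theorem 3.4, so that $M_n\asymp n^{-\Gamma}$. Take $a_j=j^{-\alpha}$.

(a) If $\Gamma<2/(p+2)$, there are $\alpha,\varepsilon>0$ such that $R_n=O(n^{-\varepsilon}M_n)$.

(b) If $\Gamma>2/(p+2)$, then for every $\alpha>0$ there is $\varepsilon>0$ such that $R_n\ge cn^\varepsilon M_n$ for all large $n$.

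*Proof.* Put $\eta=1-\theta-2q\kappa=1-(p+2)\Gamma/2$. Thus $0<\eta<1$ in (a), and $\eta<0$ in (b). For $0<\alpha<\kappa$ define

$$\mu=\frac{1+\alpha}{1+\kappa}<1,\qquad v=1-2p\alpha-\mu\eta=\Gamma-2p\Big(\alpha-\frac\Gamma4\Big)+(1-\mu)\eta.\tag{3.10}$$

We use (3.8) with $z_j=k(a_jt)$ on an interval of indices, and $z_j=0$ elsewhere. Write

$$\Sigma=\sum_mP_m\sum_l\int t^{2r}A_{l,m}(t)^2\,\psi_m(t)\,dt.$$

(a) Suppose first that the interval of indices lies in $[N,2N)$. We show that $\Sigma\le CN^{2-v}$. Put $h=N^{-\alpha}$, $m_*=N^\mu$ and $u=hm^\kappa$. Note that $hm_*^\kappa=N/m_*$ and $N^{2-v}=Nh^{-2p}m_*^\eta$.

For each $m$, at most $C(N+m)$ centers $l$ contribute. By (3.7) and $|A_{l,m}|\le2m$, the frequencies outside $E_m$ contribute $O(N)$ in all. For $t\in E_m$ we have $|z_j|\le Cu^{-p}$, and we distinguish three ranges of $m$.

If $m\le m_*$, use $|A_{l,m}|\le Cmu^{-p}$. The contribution is at most

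$$CNh^{-2p}\sum_{m\le m_*}m^{\eta-1}\le CNh^{-2p}m_*^\eta.$$

If $m>m_*$ and $u\le\sqrt N$, then $u\ge N/m_*\ge1$. Consider $y\mapsto k(ty^{-\alpha})$ on a subinterval of $[N,2N]$. By (2.5), its supremum and total variation are $O(u^{1-p})$. By (2.5) and one integration by parts, its integral is $O(Nu^{-p-1})$. Comparing sums with integrals, we get

$$|A_{l,m}|\le Cu^{-p}(N/u+u)\le Cm_*u^{-p}.$$

The contribution is at most

$$Ch^{-2p}m_*^2\sum_{m>m_*}(N+m)m^{\eta-3}\le CNh^{-2p}m_*^\eta.$$

If $u>\sqrt N$, then $m>N$ and $m^{-2q\kappa}\le1/N$, because $\kappa<\frac12$ and $q\ge1$. The bound $|A_{l,m}|\le CNu^{-p}$ gives a contribution of at most $CNh^{-2p}\sum_mm^{-1-\theta}$.

Hence $\Sigma\le CN^{2-v}$. Combine the dyadic blocks of indices by the triangle inequality. With (2.3) and (3.8), this gives

$$R_n\le C\big\{n^{-4\alpha}+n^{(2r+1)\alpha-1}+n^{-v}\big\}.$$

Take $\alpha\in(\Gamma/4,\gamma/4)$ close to $\Gamma/4$. By (2.6) and (3.10), each term is $O(n^{-\Gamma-\varepsilon})$ for some $\varepsilon>0$.

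(b) Now let the interval of indices be $[1,n]$, so that $R_n\ge\Sigma/(2\pi n^2)$. If $\alpha<\Gamma/4$, the bias bound $B_n\ge cn^{-4\alpha}$ is enough.

Suppose $\Gamma/4\le\alpha<\kappa$. Fix a small $\delta>0$, and keep in $\Sigma$ only the terms with

$$\delta n^\mu\le m\le2\delta n^\mu,\qquad n/2\le l\le3n/4,\qquad t\in I_m.$$

Then $u=n^{-\alpha}m^\kappa\to\infty$ and $um/n\asymp\delta^{1+\kappa}$. If $\delta$ is small enough, all the numbers $a_jt$ with $|j-l|\le m$ lie within $\frac14$ of $a_lt$.

For large $n$, we have $|\sin(a_lt-p\pi/2)|\ge\frac12$ on at least half of $I_m$. For such $t$, (2.5) shows that within $\frac14$ of $a_lt$ the derivative $k'$ has constant sign and modulus at least $cu^{-p}$. Therefore

$$|A_{l,m}|=\Big|\sum_{s=1}^m\{k(a_{l-s}t)-k(a_{l+s}t)\}\Big|\ge cu^{-p}\,\frac{m^2u}n\ge c_\delta\,mu^{-p}.$$

By (3.7), summing over the retained values of $m$,

$$\Sigma\ge cn^{1+2p\alpha}\sum_mm^{\eta-1}\ge cn^{2-v}.$$

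By (3.10), $v<\Gamma$.

Finally suppose $\alpha\ge\kappa$. Keep the terms with $\delta n\le m\le2\delta n$, $n<l\le n+m/2$ and $t\in I_m$. For small $\delta$, all the values $k(a_jt)$ involved are at least $\frac12$, and they all enter with a positive sign. So $A_{l,m}\ge m/4$, and $R_n\ge cn^{-(\theta-2r\kappa)}$. This is enough, since

$$\theta-2r\kappa=\Gamma-2p(\kappa-\Gamma/4)<\Gamma.\qquad∎$$

**Remark 4.** Both cases occur for the Epanechnikov kernel with $r=0$. Case (a) holds for $\gamma=\frac12$ and every $\theta\in(0,\frac12)$. Case (b) holds for $\gamma=\frac45$ and every $\theta\in(0,\frac45)$.

In the latter example the windows $j^{-1/5}$ lose a power of $n$ against the best fixed window. Yet by Theorem 3.1(b), some windows $a_j\sim j^{-1/5}$ gain a power of $n$ over it. Under the hypotheses of [1], the index of regular variation fixes even the constant in the normalized variance. Here two asymptotically equivalent window sequences do not share the same rate.

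## Conclusions

1. For kernels smooth near the origin and $0<\gamma\le4/(2r+5)$, condition (3.1) is necessary and sufficient for some recursive estimate to have mean integrated square error $O(n^{-\gamma})$. It requires no mixing and does not involve the kernel.

2. Whether unequal windows can improve these rates under dependence is decided by the kernel. With the normal kernel they cannot, and with the triangular kernel they gain at most a power of $\log n$. Under Conditions 1 and 2 they can gain a power of $n$ exactly when $\gamma<4/(p+2)$.

3. In that case, for $f$ of bounded support and $\beta_n=O(n^{1-\theta})$, the exponent guaranteed for the best fixed window is $\min(\gamma,\Gamma)$. It cannot be improved when $\Gamma<\gamma$.

4. For the Epanechnikov kernel, the windows $j^{-\alpha}$ can gain or lose a power of $n$ against the best fixed window, even for strong mixing data with bounded joint densities of pairs.

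5. Apart from inequality (3.5), the theorems do not cover rates faster than the rate for independent data. We have not treated the error at a single point, nor determined the largest gain obtainable with monotone windows.
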